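# The Gradient-Query Complexity of Highly Smooth Convex Minimization in $\ell_p$ and Schatten-$p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much higher-order smoothness helps a convex optimization method that observes only gradients. Fix $2<p<\infty$. Suppose that, in the $\ell_p$ or Schatten-$p$ norm, the gradient is $L$-Lipschitz, the objective is Hölder smooth of order $\kappa>2$ with constant $M$, and a minimizer lies within distance $R$. For every $\kappa<p$, the dimension-free deterministic complexity of reaching dual gradient norm $\varepsilon$ is

$$\Theta_{p,\kappa}\left(\sqrt{\frac{LR}{\varepsilon}}+\min\left\{\left(\frac{LR}{\varepsilon}\right)^{\frac{p}{p+2}},\left(\frac{MR^{\kappa-1}}{\varepsilon}\right)^{\frac{p}{\kappa p+\kappa-p}}\right\}\right)$$

gradient queries. The analogous formula holds for objective error. The last exponent is that of optimal tensor methods, which query all derivatives of order below $\kappa$. Gradients alone therefore attain the tensor rate, at the additive cost of one Euclidean quadratic problem. This principle fails for $\kappa>p$. For $\kappa\ge p$ we determine the complexity up to an arbitrarily small loss in the exponent. The upper bound uses recursively defined auxiliary trajectories to compare curvature along a run with curvature at its starting point. It is a query-complexity result, and we make no running-time claim.

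## 1 Introduction

In Euclidean space, the hardest smooth convex problems for gradient methods are quadratic, so further smoothness gives no improvement. This section formulates the corresponding question in $\ell_p$ and Schatten geometry, states the answer, and outlines the proof.

For $p>2$, the optimal rate under a Lipschitz gradient is $N^{-1-2/p}$ rather than $N^{-2}$. Our starting point is an observation in [8, Proposition 7.1]: a quadratic admits the faster rate if a suitable diagonal metric is supplied. That paper leaves open whether queries can replace the supplied metric. The observation also suggests a broader question. If quadratics are easier than general smooth functions, what is the complexity of the classes between them?

### 1.1 Problem, oracle model, and literature

Fix $2<p<\infty$, $q=p/(p-1)$, and $\kappa>2$. Let $\mathsf X$ be $\ell_p^d$ or a space of real matrices with the Schatten-$p$ norm. Write $\|\cdot\|$ for its norm, $\|\cdot\|_*$ for the dual norm, and $B(c,R)$ for a closed ball.

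Put $r=\lceil\kappa\rceil-1$. For $L,M,R>0$, we consider convex $C^r$ functions $f:\mathsf X\to\mathbb R$ that have a minimizer in $B(x_0,R)$ and satisfy

$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad \|\nabla^rf(x)-\nabla^rf(y)\|\le M\|x-y\|^{\kappa-r}. \tag{1.1}$$

The norm of a symmetric form $Q$ is $\sup_{\|h\|\le1}|Q[h,\dots,h]|$. A Lipschitz Hessian corresponds to $\kappa=3$.

**Definition 1.1** (Query model)**.** We use the deterministic exact-real model of [8]. A method knows the problem parameters, pays one unit per gradient query, and may apply any deterministic map to its transcript for free. Let $\mathrm{Comp}$ be the least number of queries that guarantees $\|\nabla f(x)\|_*\le\varepsilon$ for the whole class, in every dimension.

For $2\le s\le\kappa$, define

$$\beta_s=\frac{p}{sp+s-p},\qquad M_s=L^{\frac{\kappa-s}{\kappa-2}}M^{\frac{s-2}{\kappa-2}},\qquad \Lambda_s=\frac{M_sR^{s-1}}{\varepsilon}. \tag{1.2}$$

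Thus $\Lambda_2=LR/\varepsilon$ and $\Lambda_\kappa=MR^{\kappa-1}/\varepsilon$.

The methods of [8] and Pelleriti et al. [22] use $O(\Lambda_2^{\beta_2})$ gradients and do not exploit $M$. For objective error, Contreras, Guzmán, and Martínez-Rubio [5] obtain $O((MR^\kappa/\varepsilon)^{\beta_\kappa})$ queries to an oracle returning all derivatives up to order $r$. They also prove a matching local-oracle lower bound, up to logarithms. Related upper bounds appear in [1].

### 1.2 Main results and scope

Put $\bar\kappa=\min\{\kappa,p\}$ and

$$N_*=\Lambda_2^{1/2}+\min\left\{\Lambda_2^{\beta_2},\ \Lambda_{\bar\kappa}^{\beta_{\bar\kappa}}\right\}. \tag{1.3}$$

**Theorem 1.2** (Gradient-query complexity at every smoothness order)**.** *Let $2<p<\infty$ and $\kappa>2$, and let $\Lambda_2$ exceed a constant depending only on $p,\kappa$. In both $\ell_p$ and Schatten-$p$ geometry:*

1. *If $\kappa<p$, then $\mathrm{Comp}=\Theta_{p,\kappa}(N_*)$.*
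2. *If $\kappa\ge p$, then $c_{p,\kappa}N_*\le\mathrm{Comp}\le C_{p,\kappa,\eta}N_*^{1+\eta}$ for every $\eta>0$.*

*The lower bounds allow queries to return function values as well. Both statements also hold for the target $f(x)-\min f\le\varepsilon$, with $\Lambda_s=M_sR^s/\varepsilon$.*

For example, with a Lipschitz Hessian and $p>3$, $N$ gradients give objective error

$$O_p\left(\frac{LR^2}{N^2}+\frac{MR^3}{N^{2+3/p}}\right).$$

The first term is unavoidable for quadratics. The second is the rate of the second-order method of [5]. Part 2 says that smoothness beyond order $p$ improves the exponents only through the interpolated constant $M_p$.

**Corollary 1.3** (Threshold for the Euclidean rate)**.** *If also $MR^{\kappa-2}=L$, then*

$$\mathrm{Comp}=\Theta_{p,\kappa}\left((LR/\varepsilon)^{\max\{1/2,\,\beta_\kappa\}}\right).$$

*The Euclidean exponent $1/2$ is therefore attainable if and only if $\kappa\ge3p/(p+1)$.*

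**Corollary 1.4** (Maximum and spectral norms)**.** *Suppose the assumptions hold in $\ell_\infty^d$, or in the spectral norm on $d\times d$ matrices, with $d\ge2$ and $\Lambda_2\ge1$. For every $\kappa>2$, dual gradient norm $\varepsilon$ can be reached with*

$$O_\kappa\left(\Lambda_2^{1/2}\log d+(\Lambda_\kappa\log^\kappa d)^{1/(\kappa-1)}\right)$$

*gradient queries.*

**Contributions and proof mechanism.** The error of an accelerated method is a sum of curvature terms at different points. Bounding each term separately produces the exponent $\beta_2$. We instead move all these terms to the starting point and combine them there.

Convexity permits such a move when the objective is controlled at a point beyond the current iterate. We obtain that control from *scouts*: auxiliary trajectories that follow the same directions at a higher speed and make fewer queries. Scouts have their own scouts, yet the total overhead is a constant factor. The remaining error is small whenever the directions form a martingale. A separation argument converts this fact into a deterministic choice of directions.

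## 2 Martingale geometry and averaged curvature

We collect four ingredients here and prove them in Section 2.1. Throughout Sections 2–4, fix $s$ with $2\le s\le\kappa$ and $s<p$. Constants denoted by $C$ depend only on $\kappa$, $s$, and a positive lower bound for $1-s/p$.

**Lemma 2.1** (Polynomial models)**.** *For every $x$ there is a polynomial $\Pi_x$, all of whose homogeneous terms have degrees in $[2,s]$, such that*

$$|f(x+h)-f(x)-\langle\nabla f(x),h\rangle-\Pi_x(h)|\le C_\kappa M_s\|h\|^s\qquad(h\in\mathsf X). \tag{2.1}$$

The geometry of $\mathsf X$ enters only through the next inequality.

**Lemma 2.2** (Transforms on disjoint intervals)**.** *There is $\Gamma\ge1$, at most an absolute constant times $p$, with the following property. Let $Z_0,\dots,Z_N$ be a martingale in a ball of radius $R$. For all disjoint intervals $I\subseteq\{1,\dots,N\}$ and all scalars $|\gamma_k|\le1$,*

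$$\sum_I\mathbb E\Big\|\sum_{k\in I}\gamma_k(Z_k-Z_{k-1})\Big\|^p\le(\Gamma R)^p. \tag{2.2}$$

The following selector combines pathwise martingale inequalities [2, 23] with the fixed-point idea of defensive forecasting [25].

**Lemma 2.3** (Deterministic selector)**.** *Let $K$ be nonempty, compact, and convex, let $\Psi:K^{N+1}\to\mathbb R$ be continuous, and let $V>0$. Suppose $\mathbb E\Psi(Z_0,\dots,Z_N)\le V$ for every $K$-valued martingale. There is a deterministic rule that chooses $z_k\in K$ after seeing continuous convex functions $\ell_0,\dots,\ell_k$ and guarantees*

$$\Psi(z_0,\dots,z_N)+\sum_{k=0}^N\big(\ell_k(z_k)-\ell_k(u)\big)\le2V\qquad(u\in K). \tag{2.3}$$

We represent a weighted average by a pair $P=(X,A)$, with $A\ge A_0>0$ and $x_P=X/A$. The perspective $\hat f(P)=Af(x_P)$ is jointly convex. Write $P+h=(X+h,A)$ and

$$D_P(h)=\hat f(P+h)-\hat f(P)-\langle\nabla f(x_P),h\rangle .$$

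For a symmetric, finitely supported random vector $h$, define its *averaged curvature* and its *remainder* by

$$\mathcal S_P(h)=\sup_{0<\theta\le1}\theta^{-2}\,\mathbb ED_P(\theta h),\qquad \mathcal R(h)=C_\kappa M_sA_0^{1-s}\,\mathbb E\|h\|^s .$$

The definition and (1.1) give

$$0\le\mathcal S_P(h)\le\frac{L}{2A_0}\mathbb E\|h\|^2,\qquad \mathcal S_P(\theta h)\le\theta^2\mathcal S_P(h)\quad(0\le\theta\le1). \tag{2.4}$$

**Lemma 2.4** (Dilation, transport, and merging)**.** *There is $c\ge1$, depending only on $s$, such that the following hold for $0<\delta\le1/2$.*

1. *For $H\ge1$,*
$$\mathcal S_P(Hh)\le cH^s\big(\mathcal S_P(h)+\mathcal R(h)\big). \tag{2.5}$$
2. *If $Q=(1-\delta)P+\delta P'$ and $J=(1-\delta)\hat f(P)+\delta\hat f(P')-\hat f(Q)$, then*
$$\mathcal S_Q(h)\le(1+c\delta)\left[\mathcal S_P\Big(\frac{h}{1-\delta}\Big)+\frac J{\delta^2}\right]+c\,\mathcal R(h). \tag{2.6}$$
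3. *If $h=h_1+\dots+h_k$ with independent symmetric summands, then*
$$\sum_{i=1}^k\mathcal S_P(\delta h_i)\le\delta^2\big[(1+c\delta)\mathcal S_P(h)+ck\,\mathcal R(h)\big]. \tag{2.7}$$

### 2.1 Proofs of the ingredients

We repeatedly use the equivalence of norms on univariate polynomials of bounded degree.

*Proof of Lemma 2.1.* Put $\rho_0=(L/M)^{1/(\kappa-2)}$, so that $M_s=L\rho_0^{2-s}$. Let $\Pi^{(j)}$ be the Taylor term of degree $j$ at $x$. The sum $\sum_{j=2}^r\Pi^{(j)}(h)$ approximates the Bregman divergence in (2.1) within $M\|h\|^\kappa$. It is therefore bounded by $2L\rho_0^2$ on $B(0,\rho_0)$. Restricting to lines gives

$$|\Pi^{(j)}(h)|\le C_\kappa L\rho_0^2(\|h\|/\rho_0)^j .$$

Let $\Pi_x$ retain the terms with $j\le s$. If $\|h\|\le\rho_0$, each discarded term and the Taylor remainder are $O_\kappa(M_s\|h\|^s)$. If $\|h\|\ge\rho_0$, the same bound holds for each retained term and for the divergence itself. □

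*Proof of Lemma 2.2.* The Clarkson–McCarthy inequality [17] states that $\|x+y\|^p+\|x-y\|^p\ge2\|x\|^p+2\|y\|^p$. By induction, $\sum_I\|v_I\|^p\le\mathbb E\|\sum_I\epsilon_Iv_I\|^p$ for independent signs $\epsilon_I$.

The martingale transform inequality states that, for deterministic $|\gamma_k|\le1$,

$$\mathbb E\Big\|\sum_k\gamma_k(Z_k-Z_{k-1})\Big\|^p\le(C_0p)^p\,\mathbb E\|Z_N-Z_0\|^p,$$

with $C_0$ absolute. See [3] for $\ell_p$ and [24] for Schatten classes. Apply it conditionally on the signs, and use $\|Z_N-Z_0\|\le2R$. □

*Proof of Lemma 2.3.* Let $\mathcal H\subset C(K^{N+1})$ be the subspace of functions

$$\sum_{k=0}^{N-1}\langle\xi_k(z_0,\dots,z_k),z_{k+1}-z_k\rangle$$

with continuous $\xi_k$. We claim that $\mathcal H$ meets the open convex set $\mathcal O$ of functions everywhere greater than $\Psi-2V$.

Otherwise, separation gives a nonzero signed measure that vanishes on $\mathcal H$ and is positive on $\mathcal O$. Adding a nonnegative function preserves $\mathcal O$, so the measure is nonnegative. Normalize it to a probability. Since it vanishes on $\mathcal H$, it is a martingale law. But $\Psi-V\in\mathcal O$ then gives $\mathbb E\Psi>V$, a contradiction.

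Fix functions $\xi_k$ supplied by the claim, and put $\xi_N=0$ and $\mathcal L_k=\sum_{i\le k}\ell_i$. Choose the lexicographically least $z_k\in K$ satisfying

$$\langle\xi_k(z_0,\dots,z_k),y-z_k\rangle\le\mathcal L_k(y)-\mathcal L_k(z_k)\qquad(y\in K). \tag{2.8}$$

The solutions are the fixed points of the continuous map

$$z\mapsto\arg\min_{y\in K}\Big\{\mathcal L_k(y)+\tfrac12\|y-z-\xi_k(z_0,\dots,z_{k-1},z)\|_2^2\Big\}.$$

They form a compact set, which is nonempty by Brouwer's theorem. Sum (2.8) with $y=z_{k+1}$ and $z_{N+1}=u$. The left side exceeds $\Psi-2V$, and the right side equals $\sum_k(\ell_k(u)-\ell_k(z_k))$. □

*Proof of Lemma 2.4.* At a point $P=(X,A)$, put $\pi_h(\theta)=\theta^{-2}A\,\mathbb E\Pi_{x_P}(\theta h/A)$. This is a polynomial of degree at most $s-2$, and

$$|\pi_h(\theta)-\theta^{-2}\mathbb ED_P(\theta h)|\le\theta^{s-2}\mathcal R(h)\qquad(\theta>0). \tag{2.9}$$

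In particular, $-\mathcal R(h)\le\pi_h\le\mathcal S_P(h)+\mathcal R(h)$ on $[0,1]$.

*Dilation.* On $[0,H]$ we have $|\pi_h|\le CH^{s-2}(\mathcal S_P(h)+\mathcal R(h))$. Combine this with (2.9) and the identity $\mathcal S_P(Hh)=H^2\sup_{0<\theta\le H}\theta^{-2}\mathbb ED_P(\theta h)$.

*Transport.* Convexity gives

$$\hat f(Q+\theta h)\le(1-\delta)\hat f\Big(P+\frac{\theta h}{1-\delta}\Big)+\delta\hat f(P').$$

Linear terms vanish in expectation and $J\ge0$. Hence

$$S':=\sup_{\delta\le\theta\le1}\theta^{-2}\mathbb ED_Q(\theta h)\le\mathcal S_P\Big(\frac h{1-\delta}\Big)+\frac J{\delta^2}.$$

Now form $\pi_h$ at $Q$. It is bounded by $S'+\mathcal R(h)$ on $[1/2,1]$, so $|\pi_h'|\le C(S'+\mathcal R(h))$ on $[0,1]$. For $\theta<\delta$, comparing $\pi_h(\theta)$ with $\pi_h(\delta)$ gives

$$\theta^{-2}\mathbb ED_Q(\theta h)\le(1+C\delta)S'+C\mathcal R(h).$$

This proves (2.6).

*Merging.* Write $S=\mathcal S_P(h)$ and $\mathcal R=\mathcal R(h)$. By Jensen's inequality, every partial sum $h_I=\sum_{i\in I}h_i$ satisfies $\mathcal S_P(h_I)\le S$ and $\mathcal R(h_I)\le\mathcal R$.

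Fix $\theta\in[0,1]$, and let $I$ contain each index independently with probability $\lambda$. Then $\mathbb E_I\pi_{h_I}(\theta)$ is a polynomial in $\lambda$ of degree at most $s$, bounded by $S+\mathcal R$ on $[0,1]$. Its derivative at zero is $\sum_i\pi_{h_i}(\theta)$. Therefore

$$\sum_i\pi_{h_i}(\theta)\le C(S+\mathcal R)\qquad(0\le\theta\le1).$$

Each polynomial $\pi_{h_i}+\mathcal R$ is nonnegative on $[0,1]$, so

$$\sum_i\max_{[0,1]}|\pi_{h_i}'|\le C\sum_i\int_0^1(\pi_{h_i}+\mathcal R)\le C(S+k\mathcal R).$$

Only the quadratic term contributes at $\theta=0$. Independence thus gives $\sum_i\pi_{h_i}(0)=\pi_h(0)\le S+\mathcal R$. Finally, (2.9) yields

$$\delta^{-2}\mathcal S_P(\delta h_i)\le\pi_{h_i}(0)+\delta\max_{[0,1]}|\pi_{h_i}'|+\mathcal R .$$

Summing over $i$ proves (2.7). □

## 3 The scouting method

We first define the query points as functions of a sequence of directions, and then explain how the directions are chosen.

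Let $K\subseteq B(x_0,R)$ be a compact convex set containing $x_0$. Let $\psi$ be a known continuous convex function on $K$, and put $F=f+\psi$. In this section and the next, $f$ need not have a global minimizer in $K$.

One run has a horizon $N$, which is a power of two, and an input $x^{\rm in}\in K$. It chooses $z_0,\dots,z_N\in K$ and moves from

$$P_{\rm in}=(A_0x^{\rm in},A_0),\quad A_0=2^{-s-1}N,\qquad\text{to}\qquad P_{\rm out}=P_{\rm in}+\sum_{k=0}^{N-1}(z_k,1).$$

Set $n_l=2^{l^2}$ for $l\ge0$. For $l\ge1$, set

$$B_l=\frac{n_l}{n_{l-1}},\qquad\delta_l=\frac1{(l+1)^2},\qquad l'=\max\{l-2,0\}. \tag{3.1}$$

**Tracks.** A *track* has a level $l$, a starting point $P$, a starting time $a$, an integer stride $\tau\ge1$, and a speed $v\ge1$.

A track of level $0$ is a single *step*. It covers the time interval $(a,a+\tau]$ and ends at

$$P^+=P+v\sum_{k=a}^{a+\tau-1}(z_k,1). \tag{3.2}$$

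A track of level $l\ge1$ has $B=B_l$ *children* $T_0,\dots,T_{B-1}$. These are consecutive tracks of level $l-1$ with the same stride and speed. Let $P_i$ be the starting point of $T_i$, so $P_0=P$. The track ends where its last child ends.

For $1\le i<B$, the track also has a *scout* $T_i'$. This is a track of level $l'$ that starts at $P$ at time $a$, with stride $i\tau n_{l-1}/n_{l'}$ and speed $v/\delta_l$. It covers the same times as $T_0,\dots,T_{i-1}$. Its endpoint $P_i'$ therefore satisfies

$$P_i=(1-\delta_l)P+\delta_lP_i'. \tag{3.3}$$

The *main steps* of a track are those reached by descending through children only. The *root* starts at $P_{\rm in}$ at time $0$, with $\tau=v=1$. Its level $l\ge1$ satisfies $n_{l-1}\le N\le n_l$. Exceptionally, the root has $B=N/n_{l-1}\le B_l$ children, and hence $N$ main steps.

**Queries.** At time $0$ we query $\nabla f(x^{\rm in})$. At time $k\ge1$ we query $\nabla f(x_{P^+})$ for every step ending at that time, including steps inside scouts. The queries at time $k$ precede the choice of $z_k$. Their locations lie in $K$ and depend only on $z_0,\dots,z_{k-1}$.

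Each level multiplies the largest ratio of all steps to main steps by at most $1+n_{l'}/n_{l-1}$. Since

$$\prod_{l\ge1}\Big(1+\frac{n_{l'}}{n_{l-1}}\Big)=2\prod_{l\ge2}(1+2^{3-2l})\le2e^{2/3}<4,$$

a run uses at most $4N+1$ queries.

For a comparator $u\in K$, put $\phi(X,A)=\hat f(X,A)-Af(u)$. Call an expression $\sum_{k=0}^N\langle g_k,z_k-u\rangle$ *admissible* if each $g_k$ is a linear combination of gradients queried by time $k$, with coefficients fixed before the run. Define

$$\mathcal E(N)=\frac{L\Gamma^2R^2}{N^2}+\frac{M_s\Gamma^sR^s}{N^{s-1+s/p}}. \tag{3.4}$$

**Proposition 3.1** (Pathwise bound)**.** *There are an admissible expression and a continuous function $\Psi$, with $\Psi$ and the coefficients independent of $f$ and $u$, such that for all $z_0,\dots,z_N,u\in K$,*

$$\phi(P_{\rm out})-\phi(P_{\rm in})\le\Psi(z_0,\dots,z_N)+\sum_{k=0}^N\langle g_k,z_k-u\rangle. \tag{3.5}$$

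*Moreover, $\mathbb E\Psi(Z_0,\dots,Z_N)\le CN\mathcal E(N)$ for every $K$-valued martingale.*

**Scouting method.** Start from a minimizer over $K$ of $\langle\nabla f(x_0),x\rangle+\psi(x)$. Perform runs with horizons $1,2,4,\dots,N$, passing each output $x_{P_{\rm out}}$ to the next run. At time $k$ of a run:

1. Make the scheduled queries and form $g_k$ from Proposition 3.1.
2. Choose $z_k$ by Lemma 2.3 with $\ell_k(z)=\langle g_k,z\rangle+\psi(z)$. Omit $\psi$ at the final time of the run.

**Theorem 3.2** (Composite objective bound)**.** *The method uses at most $10N+1$ gradient queries, all in $K$, and returns $x\in K$ with $F(x)-\min_KF\le C\mathcal E(N)$.*

## 4 Proof of the upper bound

We derive an identity for one step, combine the steps by induction on the level, and estimate the accumulated remainders. Write $w_k=z_k-z_{k-1}$. The notation $U\preceq W$ means that $U\le W$ plus an admissible expression. Admissible expressions are closed under linear combinations with fixed coefficients of either sign.

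**Lemma 4.1** (One step)**.** *For the step (3.2), put*

$$b=v\sum_{k=a}^{a+\tau-1}(z_k-z_{a+\tau})=-v\sum_{k=a+1}^{a+\tau}(k-a)w_k,\qquad e=D_P(b)\ge0 .$$

*There is $\sigma\ge0$ such that $\phi(P^+)-\phi(P)$ equals $e-\sigma$ plus an admissible expression.*

*Proof.* We have $P+b=P^+-v\tau(z_{a+\tau},1)$. With $x^+=x_{P^+}$, the derivative of $\hat f$ at $P^+$ in direction $(z,1)$ is

$$f(x^+)+\langle\nabla f(x^+),z-x^+\rangle\le f(u)+\langle\nabla f(x^+),z-u\rangle .$$

Convexity of $\hat f$ therefore gives

$$\phi(P^+)-\phi(P)\le D_P(b)+\langle\nabla f(x_P),b\rangle+v\tau\langle\nabla f(x^+),z_{a+\tau}-u\rangle .$$

Let $\sigma$ be the slack in this inequality. The gradient at $x^+$ is known at time $a+\tau$. The point $P$ is either $P_{\rm in}$ or the endpoint of a step ending at time $a$, so its gradient is known at time $a$. Since $b$ is a fixed combination of the vectors $z_k-u$ with $k\ge a$, both inner products are admissible. □

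For a track $T$, let $e_T$ and $\sigma_T$ be the sums of $e$ and $\sigma$ over its main steps. The change of $\phi$ along $T$ is $e_T-\sigma_T$ plus an admissible expression.

We now fix the constants for the induction. With $c$ from Lemma 2.4, put

$$\zeta_l=1+c\delta_l,\qquad G_l=\frac{n_l}{\delta_ln_{l'}},\qquad H_l=\frac{G_lB_l}{\delta_l}.$$

The product of stride and speed for a scout is at most $G_l$ times that of its parent. For $t_0\ge1$, set $\mu_0=2t_0^{-2}$, $\vartheta_0=0$, and

$$t_l=\frac{1+3\delta_l}{\delta_l}t_{l-1},\qquad\mu_l=\zeta_l^2\delta_l^2\mu_{l-1},\qquad\vartheta_l=\vartheta_{l-1}+\frac{\zeta_lB_l\mu_{l-1}}{\delta_l^2}. \tag{4.1}$$

Since $\sum_l\delta_l<\infty$,

$$t_l\le Ct_0\,((l+1)!)^2,\qquad\mu_l\le Ct_0^{-2}((l+1)!)^{-4},\qquad\mu_lt_l^2\le C, \tag{4.2}$$

with $C$ independent of $t_0$. The numbers $B_l,G_l,H_l,1/\delta_l$ grow at most exponentially in $l$. We can therefore fix $t_0$, depending only on $s$, so that

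$$\vartheta_l\le1,\qquad c\,\mu_{l'}H_l^s\le\delta_l\qquad(l\ge1). \tag{4.3}$$

Attach an independent random sign $\epsilon$ to every step. For a step, let $h_T=t_0\epsilon b$ and $\Psi_T=0$. For a track of level $l\ge1$, define

$$\bar h_i=\frac{h_{T_i}}{1-\delta_l},\qquad\tilde h_i=\frac{h_{T_i'}}{H_l},\qquad h_T=\frac1{\delta_l}\Big(\sum_{i=0}^{B-1}\bar h_i+\sum_{i=1}^{B-1}\tilde h_i\Big), \tag{4.4}$$

$$\Psi_T=\sum_{i=0}^{B-1}\Psi_{T_i}+\frac{\zeta_l\mu_{l-1}}{\delta_l}\sum_{i=1}^{B-1}\Psi_{T_i'}+C_1\mu_{l-1}B_l\,\mathcal R(h_T). \tag{4.5}$$

Here $C_1$ is a sufficiently large constant depending only on $s$. The expectations in $\mathcal S$ and $\mathcal R$ are over the signs, with the directions fixed. Thus $\Psi_T$ is a known continuous function of the directions.

**Lemma 4.2** (Transport to the start of a track)**.** *Every track $T$ of level $l$ starting at $P$ satisfies*

$$e_T\preceq\vartheta_l\sigma_T+\mu_l\mathcal S_P(h_T)+\Psi_T. \tag{4.6}$$

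*Proof.* At level $0$,

$$D_P(b)\le2\,\mathbb ED_P(\epsilon b)\le2t_0^{-2}\mathcal S_P(t_0\epsilon b).$$

Let $l\ge1$, and abbreviate $\delta=\delta_l$ and $\zeta=\zeta_l$. The induction hypothesis for the children gives

$$e_T\preceq\vartheta_{l-1}\sigma_T+\mu_{l-1}\sum_i\mathcal S_{P_i}(h_{T_i})+\sum_i\Psi_{T_i}. \tag{4.7}$$

For $i\ge1$, the convexity gap associated with (3.3) is

$$J_i=\delta\big(\phi(P_i')-\phi(P)\big)+\big(\phi(P)-\phi(P_i)\big).$$

Lemma 4.1 and $e,\sigma\ge0$ give $\phi(P)-\phi(P_i)\preceq\sigma_T$. For the scout, use the induction hypothesis, then (2.5) and (4.3):

$$\phi(P_i')-\phi(P)\preceq\mu_{l'}\mathcal S_P(h_{T_i'})+\Psi_{T_i'}\le\delta\big(\mathcal S_P(\tilde h_i)+\mathcal R(\tilde h_i)\big)+\Psi_{T_i'}.$$

Insert both estimates into (2.6). This yields

$$\mathcal S_{P_i}(h_{T_i})\preceq\zeta\left[\mathcal S_P(\bar h_i)+\mathcal S_P(\tilde h_i)+\mathcal R(\tilde h_i)+\frac{\sigma_T}{\delta^2}+\frac{\Psi_{T_i'}}\delta\right]+c\,\mathcal R(h_{T_i}).$$

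For $i=0$, (2.4) gives $\mathcal S_P(h_{T_0})\le\mathcal S_P(\bar h_0)$.

The summands in (4.4) are independent and symmetric. By Jensen's inequality, each remainder above is at most $\mathcal R(h_T)$. By (2.7),

$$\sum_i\mathcal S_P(\bar h_i)+\sum_i\mathcal S_P(\tilde h_i)\le\delta^2\big[\zeta\mathcal S_P(h_T)+2cB_l\mathcal R(h_T)\big].$$

Consequently,

$$\sum_i\mathcal S_{P_i}(h_{T_i})\preceq\zeta^2\delta^2\mathcal S_P(h_T)+\frac{\zeta B_l}{\delta^2}\sigma_T+\frac\zeta\delta\sum_i\Psi_{T_i'}+C_1B_l\mathcal R(h_T).$$

Substitution into (4.7), together with (4.1) and (4.5), proves (4.6). □

*Proof of Proposition 3.1.* Apply Lemma 4.2 to the root, of level $l$. Since $\vartheta_l\le1$, (2.4) gives (3.5) with

$$\Psi=\frac{\mu_lL}{2A_0}\,\mathbb E_\epsilon\|h_{\rm root}\|^2+\Psi_{\rm root}. \tag{4.8}$$

It remains to bound the expectation of $\Psi$ when the directions form a martingale.

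For a track $T$ of level $l$ covering the interval $I_T$, we claim that

$$h_T=\sum_{k\in I_T}\gamma_kw_k,\qquad|\gamma_k|\le t_l\tau v, \tag{4.9}$$

where the coefficients depend only on the signs. This holds for a step. In (4.4), the children cover disjoint intervals, so together they contribute at most $(1+2\delta_l)t_{l-1}\tau v$ inside the parentheses. The scouts contribute at most $B_lG_lt_{l-1}\tau v/H_l=\delta_lt_{l-1}\tau v$. This proves (4.9). By (2.2) and (4.2), the first term of (4.8) has expectation at most $CL\Gamma^2R^2/N$.

Let $\mathcal V_T$ be the supremum of the left side of (2.2) over coefficients $|\gamma_k|\le1$ and families of disjoint intervals inside $I_T$. Then

$$\sum_i\mathcal V_{T_i}\le\mathcal V_T,\qquad\mathcal V_{T_i'}\le\mathcal V_T,\qquad\mathcal V_{\rm root}\le(\Gamma R)^p.$$

Put $\alpha=1-s/p>0$ and $\widehat M=C_\kappa M_sA_0^{1-s}$. Conditioning on the signs in (4.9) gives

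$$\mathbb E\mathcal R(h_T)\le\widehat M(t_l\tau v)^s\mathcal V_T^{s/p}.$$

Let $n(T)$ be the number of main steps of $T$. We show by induction that

$$\mathbb E\Psi_T\le\omega_l\,\widehat M(\tau v)^s\,n(T)^\alpha\,\mathcal V_T^{s/p}, \tag{4.10}$$

where $\omega_0=0$ and

$$\omega_l=\Big(1+\frac{\zeta_l\mu_{l-1}B_lG_l^s}{\delta_l}\Big)\omega_{l-1}+\frac{C_1\mu_{l-1}B_lt_l^s}{n_{l-1}^\alpha}. \tag{4.11}$$

Consider the three terms in (4.5). For the children, Hölder's inequality gives $\sum_i\mathcal V_{T_i}^{s/p}\le B^\alpha\mathcal V_T^{s/p}$, and $n(T)=Bn_{l-1}$. For each scout, the product of stride and speed is at most $G_l\tau v$, while $n_{l'}\le n(T)$ and $\omega_{l'}\le\omega_{l-1}$. For the last term, use $n(T)\ge n_{l-1}$. These estimates give (4.10).

Both fractions in (4.11) are summable over $l$. The first is summable by the factorial decay in (4.2). The second is at most $\exp(O(l\log(l+1)))\,2^{-\alpha(l-1)^2}$. Hence $\sup_l\omega_l\le C$, and

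$$\mathbb E\Psi_{\rm root}\le CM_sN^{2-s-s/p}(\Gamma R)^s.$$

Together with the bound on the first term, this gives $\mathbb E\Psi\le CN\mathcal E(N)$. □

*Proof of Theorem 3.2.* Let $u$ minimize $F$ over $K$, and let $x^{\rm out}$ be the output of one run. Convexity gives

$$(A_0+N)\psi(x^{\rm out})\le A_0\psi(x^{\rm in})+\sum_{k<N}\psi(z_k).$$

Add this to (3.5), apply (2.3), and divide by $A_0+N$:

$$F(x^{\rm out})-F(u)\le2^{-s-1}\big(F(x^{\rm in})-F(u)\big)+C\mathcal E(N).$$

By (1.1), the initial point has error at most $LR^2/2\le\mathcal E(1)$. Since $\mathcal E(N/2)\le2^s\mathcal E(N)$, induction over the runs proves the error bound. The query count is at most $1+\sum_{2^j\le N}(4\cdot2^j+1)\le10N+1$. □

## 5 Small gradients and endpoint norms

We now convert Theorem 3.2 into a gradient guarantee. The geometric schedule follows accumulative regularization [8, 14, 22], with the power penalties replaced by the distance penalty of Ekeland's principle [9].

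**Proposition 5.1** (Gradient target)**.** *Let $2\le s\le\kappa$, $s<p$, and $\Lambda_2\ge1$. A point with $\|\nabla f(x)\|_*\le\varepsilon$ can be found with at most*

$$C\big[\Gamma\Lambda_2^{1/2}+(\Gamma^s\Lambda_s)^{\beta_s}\big] \tag{5.1}$$

*gradient queries.*

*Proof.* Put

$$\lambda_j=\frac\varepsilon2(1-2^{-j}),\qquad\eta_j=8^{-j}\varepsilon R,\qquad R_j=\frac{\eta_{j-1}}{\lambda_j-\lambda_{j-1}}=4^{2-j}R .$$

We construct points $c_j$ satisfying

$$f(c_j)\le f(y)+\lambda_j\|y-c_j\|+\eta_j\qquad(y\in\mathsf X). \tag{5.2}$$

Obtain $c_0$ by minimizing $f$ on $B(x_0,R)$ to accuracy $\eta_0$. For $j\ge1$, obtain $c_j$ by minimizing $F_j=f+\lambda_j\|\cdot-c_{j-1}\|$ on $B(c_{j-1},R_j)$ to accuracy $\eta_j$.

By (5.2) at stage $j-1$, we have $F_j(y)\ge F_j(c_{j-1})$ outside that ball. Thus $c_j$ is a global $\eta_j$-minimizer of $F_j$, and the triangle inequality gives (5.2) at stage $j$.

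In (5.2), take $y$ at distance $\sqrt{2\eta_j/L}$ from $c_j$ in a direction of steepest descent. Smoothness gives

$$\|\nabla f(c_j)\|_*\le\lambda_j+\sqrt{2L\eta_j}.$$

This is at most $\varepsilon$ once $8^j\ge8\Lambda_2$.

For $t\in\{2,s\}$, we have $M_tR_j^t/\eta_j\le16^t2^{-j}\Lambda_t$. By Theorem 3.2, stage $j$ costs at most

$$C\big[1+\Gamma(2^{-j}\Lambda_2)^{1/2}+(2^{-j}\Gamma^s\Lambda_s)^{\beta_s}\big].$$

The last two terms form geometric series. The number of stages is $O(\log(2\Lambda_2))$, which is absorbed by $\Lambda_2^{1/2}$. □

*Proof of the upper bounds in Theorem 1.2.* If $\kappa<p$, use (5.1) with the better of $s=2$ and $s=\kappa$.

Let $\kappa\ge p$. If the minimum in (1.3) is its first entry, use $s=2$. Otherwise $\Lambda_2\le N_*^2$ and $\Lambda_p\le N_*^p$, because $\beta_p=1/p$. Since $\log\Lambda_s$ is affine in $s$, we get $\Lambda_s\le N_*^s$ for $2\le s\le p$. Choose $s<p$ so close to $p$ that $s\beta_s\le1+\eta$.

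For objective error, the same choices apply directly to Theorem 3.2. □

*Proof of Corollary 1.4.* Take $p=\max\{2\kappa,\log d\}$ and $s=\kappa$. The corresponding $p$-norm dominates the original norm and is within a factor $e$ of it. Thus (1.1) persists, while $R$ and the gradient target change by constant factors. Apply (5.1), using $1-s/p\ge1/2$, $\Gamma=O_\kappa(\log d)$, and $\beta_\kappa\le1/(\kappa-1)$. □

## 6 Minimax lower bound

The hard instances combine $m$ quadratic-type chains through a smooth maximum, which forces the chains to be explored one after another. We state the bound, prove two auxiliary lemmas, and then optimize $m$.

**Theorem 6.1** (Lower bound)**.** *Put $\varphi(t)=\min\{Lt^2,Mt^\kappa\}$, and let $1\le m\le N$ be integers. In dimension $O(N^2)$, every deterministic method making at most $N$ value-gradient queries has an instance on which its output $x$ satisfies*

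$$\min\{f(x)-\min f,\ R\|\nabla f(x)\|_*\}\ge c_{p,\kappa}\max\left\{\frac{LR^2}{N^2},\ m\,\varphi\Big(\frac R{Nm^{1/p}}\Big)\right\}. \tag{6.1}$$

**Lemma 6.2** (A dimension-free smooth maximum)**.** *For every integer $k\ge2$ there is, in each dimension, a convex $C^k$ function $\operatorname{sm}$ such that:*

- *$\max_ia_i-1\le\operatorname{sm}(a)\le\max_ia_i$;*
- *$\nabla\operatorname{sm}(a)$ is a probability vector, whose $i$-th entry vanishes if $a_i\le\max_ja_j-1$;*
- *its derivatives of orders $1,\dots,k$ are bounded with respect to $\|\cdot\|_p$ by a constant $C_{p,k}$.*

*Proof.* Put $\bar p=\max\{p,k+1\}$ and $\chi(t)=1-(1-t)_+^{k+1}$. Define

$$\operatorname{sm}(a)=\int_{\mathbb R}\Big[\chi\Big(\sum_i(a_i-t)_+^{\bar p}\Big)-\mathbf 1_{\{t<0\}}\Big]dt .$$

The first term of the integrand is $1$ for $t\le\max_ia_i-1$ and $0$ for $t\ge\max_ia_i$. This gives the value bounds and the vanishing partial derivatives.

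The function is nondecreasing in each coordinate, and $\operatorname{sm}(a+t\mathbf 1)=\operatorname{sm}(a)+t$. Hence its gradient is a probability vector and its Hessian has zero row sums. Concavity of $\chi$ makes the off-diagonal entries nonpositive. The Hessian is therefore diagonally dominant and positive semidefinite.

Only values of $t$ in an interval of length one, with $\|(a-t\mathbf 1)_+\|_{\bar p}\le1$, contribute to derivatives. There, Hölder's inequality bounds the $j$-th derivative of the inner sum in direction $h$ by $\bar p^{\,j}\|h\|_{\bar p}^j\le\bar p^{\,j}\|h\|_p^j$. The chain rule completes the proof. □

On $(\mathbb R^n)^m$, write $\|y\|_{p,2}=(\sum_i\|y_i\|_2^p)^{1/p}$, and order the $mn$ coordinates block by block. Following [4], call $\Phi$ a *zero-chain* if, whenever $y$ vanishes in positions $\ge k$, the gradient $\nabla\Phi(y)$ vanishes in positions $>k$.

**Lemma 6.3** (Hiding a zero-chain)**.** *Let $\Phi$ be a zero-chain, let $\eta,\rho>0$, and let $d\ge C_0m^2n$ for a suitable absolute $C_0$. For every deterministic method making fewer than $mn$ value-gradient queries, there is a linear map $U:\mathbb R^d\to(\mathbb R^n)^m$ with*

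$$\|y\|_{q,2}\le\|U^*y\|_q\le2\|y\|_{q,2} \tag{6.2}$$

*such that, on $f(x)=\eta\Phi(Ux/\rho)$, the output $x$ satisfies $(Ux)_{m,n}=0$.*

*Proof.* Put $D=2mn$. Since $1\le q\le2$, there is a linear map $J:\ell_2^D\to\ell_q^{O(D)}$ with $\|v\|_2\le\|Jv\|_q\le2\|v\|_2$ [10]. Split $x$ into $m$ blocks, ignoring surplus coordinates. Set $(Ux)_i=U_iJ^*x_i$, where $U_i$ has $n$ orthonormal rows. Every such choice satisfies (6.2).

Choose the $mn$ rows in order, treating the output as a final query. At query $k$, choose row $k$ orthogonal to the earlier rows of its block $i$ and to $J^*x_i$ for every query $x$ made so far. Choose any rows left at the end in the same way. There are fewer than $D$ constraints on each row.

The $k$-th query then vanishes in positions $\ge k$. Its answer depends only on the first $k$ rows, so the transcript is consistent with the completed map. □

By duality, (6.2) implies that $\|U\|\le2$ and that every $y$ has a preimage of norm at most $\|y\|_{p,2}$.

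*Proof of Theorem 6.1.* Take $x_0=0$. We give one instance for each term in (6.1).

*The quadratic instance.* Use one block with $n=N+1$, and let $\Phi(y)=\frac12\sum_{j=1}^n(y_j-y_{j-1})^2$ with $y_0=1$. This zero-chain has Hessian norm at most $4$ and minimizer $\mathbf 1$.

If $y_n=0$, then $\Phi(y)\ge1/(2n)$ and $\sum_jj\,\partial_j\Phi(y)=-1$. The latter identity gives $\|\nabla\Phi(y)\|_2\ge n^{-3/2}$. Lemma 6.3 with $\rho=R/\sqrt n$ and $\eta=L\rho^2/16$ proves the first term.

*The sequential instance.* Put $n=\lfloor N/m\rfloor+1$, so that $N<mn\le2N$. For $v\in\mathbb R^n$, define

$$\varsigma(v)=\Big(1+\sum_{j<n}(v_j-v_{j+1})^2\Big)^{1/2}-1-\frac{v_1}{\sqrt n}.$$

This is a convex zero-chain. Its Euclidean derivatives of each positive order are bounded independently of $n$. Moreover,

$$\varsigma(0)=0,\qquad\varsigma(v+t\mathbf 1)=\varsigma(v)-\frac t{\sqrt n},\qquad\varsigma(v)\ge-1\ \text{ if }v_n=0. \tag{6.3}$$

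The last inequality follows from Cauchy–Schwarz. The middle identity gives $\|\nabla\varsigma\|_2\ge1/n$ everywhere.

Using Lemma 6.2 with $k=r+1$, set

$$\Phi(y)=\operatorname{sm}\big(\varsigma(y_1)-3,\ \varsigma(y_2)-6,\ \dots,\ \varsigma(y_m)-3m,\ -6m\big).$$

This function is convex. The $j$-th derivative of its inner map in direction $h$ has $\ell_p$ norm at most $C_j(\sum_i\|h_i\|_2^{jp})^{1/p}\le C_j\|h\|_{p,2}^j$. By the chain rule, the derivatives of $\Phi$ of orders $2,\dots,r+1$ are bounded. Hence $\Phi$ satisfies (1.1) in $\|\cdot\|_{p,2}$, with constants depending only on $p,\kappa$.

Suppose that $y_{i,n}=0$ and all later blocks vanish. By (6.3), every later argument of $\operatorname{sm}$ lies at least $2$ below its $i$-th argument. The later partial derivatives vanish, so $\Phi$ is a zero-chain.

At $y_i^*=6m\sqrt n\,\mathbf 1$, only the constant argument is active. Thus $y^*$ is a minimizer, with $\Phi(y^*)\le-6m$ and norm $R_0=6m^{1+1/p}n$.

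If $y_{m,n}=0$, then $\Phi(y)\ge-3m-2$ and the constant argument is inactive. The first $m$ partial derivatives of $\operatorname{sm}$ then sum to one. Therefore

$$\Phi(y)-\Phi(y^*)\ge m,\qquad\|\nabla\Phi(y)\|_{q,2}\ge\frac{m^{-1/p}}n=\frac{6m}{R_0}.$$

Apply Lemma 6.3 with $\rho=R/R_0\ge R/(12Nm^{1/p})$ and $\eta=c_{p,\kappa}\varphi(\rho)$. For a sufficiently small constant, $f$ satisfies (1.1) and has a minimizer in $B(0,R)$. Both error measures are at least $\eta m$, which proves the second term.

For Schatten-$p$, use $X\mapsto f(\operatorname{diag}X)$, as in [8]. Diagonal extraction is contractive and diagonal embedding is isometric. The assumptions and both error measures are preserved, and one vector query simulates one matrix query. □

*Proof of the lower bounds in Theorem 1.2.* Suppose a method succeeds with $N$ queries. The first term of (6.1) excludes $N\le1$ when $\Lambda_2$ is large, and it gives $N\ge c\Lambda_2^{1/2}$. If $\kappa\le p$, taking $m=N$ gives $N\ge c\min\{\Lambda_2^{\beta_2},\Lambda_\kappa^{\beta_\kappa}\}$.

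Let $\kappa>p$. Put $\rho_0=(L/M)^{1/(\kappa-2)}$ and $m_0=(R/(N\rho_0))^p$. There are three cases.

- If $m_0\ge N$, taking $m=N$ gives error at least $cLR^2N^{-1-2/p}$.
- If $1\le m_0<N$, taking $m=\lfloor m_0\rfloor$ gives error at least $cm_0L\rho_0^2=cM_pR^pN^{-p}$.
- If $m_0<1$, then $M_pR^pN^{-p}\le LR^2N^{-2}$, so the quadratic instance gives the preceding bound.

In every case, $N\ge c\min\{\Lambda_2^{\beta_2},\Lambda_p^{\beta_p}\}$. □

*Proof of Corollary 1.3.* Here $\Lambda_s=\Lambda_2$ for every $s$. For $\kappa<p$, apply Theorem 1.2. For $\kappa\ge p$, use (5.1) with $s=3p/(p+1)\in(2,p)$, for which $\beta_s=1/2$, together with the quadratic lower bound. □

## 7 Comparisons and diagnostics

This section compares the oracle types, explains the transition at $\kappa=p$, and gives an example.

### 7.1 Gradient and tensor oracles

For $2<\kappa<p$, the objective-error bounds after $N$ queries are as follows.

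| Method | Oracle | Error, up to constants |
|---|---|---|
| Non-Euclidean acceleration [19] | Gradient | $LR^2N^{-1-2/p}$ |
| Accelerated tensor method [5] | Derivatives up to order $r$ | $MR^\kappa N^{-1/\beta_\kappa}$ |
| Theorem 3.2 | Gradient | $LR^2N^{-2}+MR^\kappa N^{-1/\beta_\kappa}$ |

### 7.2 The restriction on the order is necessary

The upper bound uses $s<p$ to sum the remainders in (4.11). Beyond order $p$, the additive formula is false.

Indeed, let $\kappa>p$, $\Lambda_2=n^2$, and $\Lambda_\kappa=n^{1/\beta_\kappa}$. The quadratic cost and the tensor cost both equal $n$. However,

$$\Lambda_2^{\beta_2}=n^{2p/(p+2)},\qquad\Lambda_p^{\beta_p}=n^{1+\frac{(\kappa-p)(p-2)}{p^2(\kappa-2)}}.$$

By Theorem 1.2, every deterministic gradient method needs polynomially more than $n$ queries.

### 7.3 Log-partition functions

Let $f(x)=\log\sum_i\exp(\langle a_i,x\rangle+b_i)-\langle c,x\rangle$, with $\|a_i\|_1\le1$ and a minimizer within $\ell_\infty$ distance $R$. Its gradient is the moment residual in maximum-entropy fitting.

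Its higher derivatives in direction $h$ are cumulants of a random variable bounded by $\|h\|_\infty$. Thus $L=1$ and $M=O_\kappa(1)$ for every integer $\kappa\ge3$. For $\varepsilon\le R$, Corollary 1.4 reaches $\ell_1$ residual $\varepsilon$ with

$$\widetilde O_\kappa\big(\sqrt{R/\varepsilon}+R\,\varepsilon^{-1/(\kappa-1)}\big)$$

gradients. The bound based only on a Lipschitz gradient is $\widetilde O(R/\varepsilon)$.

## 8 Related work

We distinguish earlier complexity results from the techniques that the proof borrows.

For smoothness order at most two, the objective rates go back to Nemirovski and Nesterov [19], with lower bounds by Guzmán and Nemirovski [12]. The gradient-norm problem was developed in [7], and its optimal exponents were attained in [8, 22]. Recent work [15, 16] treats different norms for the domain and for smoothness. Nesterov's superfast methods [20] are a Euclidean precedent for exploiting derivatives that the oracle does not return.

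Adaptive preconditioning gives accelerated rates when one structured matrix dominates every Hessian [13, 26]. Our assumptions provide no such matrix of dimension-free size. For $\log\sum_ie^{x_i}$ with $d\ge2$, every common diagonal majorant has trace at least $d/4$.

Lemma 4.1 is a form of acceleration by averaging and optimistic online learning [6]. Martingale transform inequalities were brought into online learning in [11]. The random-subset step in Lemma 2.4 adapts the symmetrization used to bound sensitivity by polynomial degree [21]. The lower bound builds on quadratic lower bounds [18], smoothed maxima [12], and resisting rotations [4]. The scout recursion and its combination with curvature transport and merging are the main new parts of the upper bound.

## 9 Limitations and extensions

The results concern the model of Definition 1.1, and several questions remain.

- **Computation.** The selector is obtained by separation and a fixed-point theorem. We do not give an efficient implementation.
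- **Orders $\kappa\ge p$.** The general upper and lower bounds differ by a factor $C_\eta N_*^\eta$.
- **Endpoint norms.** Corollary 1.4 contains powers of $\log d$ that we have not optimized.
- **Randomization and small dimension.** The lower bound is deterministic and uses dimension of order $N^2$.
- **Other geometries.** Theorem 3.2 and Proposition 5.1 hold in every finite-dimensional normed space satisfying (2.2). We do not characterize all spaces in which their conclusions hold.

## 10 Conclusion

In $\ell_p$ and Schatten-$p$ spaces, gradient methods benefit from smoothness up to order $p$. Below that order, they attain the tensor-method rate with only the additive term $\sqrt{LR/\varepsilon}$ forced by quadratics, and the resulting complexity is tight up to constants. Above that order, further smoothness improves the exponents only through interpolation. The Euclidean rate becomes available exactly at order $3p/(p+1)$.

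## References

[1] D. Adil, B. Bullins, A. Jambulapati, and A. Sidford. Convex optimization with $p$-norm oracles. Preprint, 2024.

[2] M. Beiglböck and M. Nutz. Martingale inequalities and deterministic counterparts. *Electronic Journal of Probability*, 19, 2014.

[3] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12(3):647–702, 1984.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[5] J. P. Contreras, C. Guzmán, and D. Martínez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987, 2024.

[6] A. Cutkosky. Anytime online-to-batch conversions, optimism, and acceleration. arXiv:1903.00974, 2019.

[7] J. Diakonikolas and C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. *Mathematical Programming*, 208:319–363, 2024.

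[8] *Dimension-free gradient-norm minimization in $\ell_p$ and Schatten-$p$ spaces.* AI-generated manuscript from the research pipeline of C. Liu and H. Li, 2026.

[9] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47(2):324–353, 1974.

[10] T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139:53–94, 1977.

[11] D. J. Foster, A. Rakhlin, and K. Sridharan. ZigZag: A new approach to adaptive online learning. In *Conference on Learning Theory*, 2017.

[12] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1):1–14, 2015.

[13] D. Kovalev. SGD with adaptive preconditioning: Unified analysis and momentum acceleration. arXiv:2506.23803, 2025.

[14] G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. *Mathematical Programming*, 2026.

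[15] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[16] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

[17] C. A. McCarthy. $C_p$. *Israel Journal of Mathematics*, 5(4):249–271, 1967.

[18] A. Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 8(2):153–175, 1992.

[19] A. Nemirovski and Y. Nesterov. Optimal methods of smooth convex minimization. *USSR Computational Mathematics and Mathematical Physics*, 25(2):21–30, 1985.

[20] Y. Nesterov. Superfast second-order methods for unconstrained convex optimization. *Journal of Optimization Theory and Applications*, 191:1–30, 2021.

[21] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

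[22] N. Pelleriti, M. Shiran, D. Martínez-Rubio, M. Zimmer, and S. Pokutta. Optimal gradient-norm minimization in non-Euclidean Hölder-smooth convex optimization. arXiv:2609.01122, 2026.

[23] A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925, 2015.

[24] N. Randrianantoanina. Non-commutative martingale transforms. *Journal of Functional Analysis*, 194(1):181–212, 2002.

[25] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *Artificial Intelligence and Statistics*, 2005.

[26] S. Xie, T. Wang, B. Wu, and Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.
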